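# Maximum-Entropy Causal Generative Neural Networks: The Price of a Wrong Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal Generative Neural Networks (CGNNs) rank causal graphs by the Maximum Mean Discrepancy (MMD) between generated and observed data. Wide networks can defeat this ranking by passing information along a wrong graph in the low-order digits of their variables. We determine exactly how much entropy this costs. For every directed acyclic graph (DAG) without hidden confounders and every law of finite entropy on the unit cube, the cost is given by a minimum information flow on the graph. It vanishes only when the law is Markov to the graph. For a single conditional independence with a nonempty conditioning set, it is Wyner's common information. Adding the generator's entropy to the score therefore removes the need to limit capacity. For all sufficiently wide networks increasing in their noise, the globally optimized score orients a known skeleton up to Markov equivalence under faithfulness, and learns the law in total variation. No smoothness is assumed. We also find the exact set of alternatives against which a DAG can be tested under an entropy or density bound, and a test with the optimal error exponent. With hidden confounders we obtain bounds and a weaker consistency result, but no exact formula.

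## 1 Introduction

A generative network wired along a causal graph can be used both to judge the graph and to simulate interventions [Goudet et al., 2017; Kocaoglu et al., 2018]. The CGNN of Goudet et al. fits one such network per candidate graph and compares their MMDs to the data. Its authors prove that the true graph can fit, when the density is continuous and positive. The method also needs wrong graphs to fit worse, and their experiments show that this depends on capacity: on a toy pair, the two directions become indistinguishable at about 40 hidden units. Later work controls capacity with weight penalties [Kalainathan et al., 2022] or priors [Dhir et al., 2024].

The difficulty is not confined to Markov equivalent graphs. MMD measures weak convergence, and conditional independence survives limits in total variation [Lauritzen, 2024] but not weak limits. By hiding one variable in the digits of another, Shah and Peters [2020] showed that no valid test of conditional independence has power against any absolutely continuous alternative. The known nonparametric remedies assume that conditional laws vary regularly with the conditioning variables [Barbie and Gupta, 2014; Neykov et al., 2021; Boeken et al., 2026]. Such assumptions are again limits on capacity.

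This paper leaves the mechanisms arbitrarily rough and measures instead the entropy that a generator loses by hiding information. We call this loss the **price** of the graph. For laws on the unit cube, we prove three main results.

- For every DAG without confounders, the weak closure of its model under an entropy, $L^p$ or pointwise density bound is obtained by attaching one hidden coordinate to each node (Theorem 1). This gives an exact formula for the price (Section 2).
- For data of finite entropy, the globally optimized CGNN score with an entropy term converges to the entropy of the data minus the price (Theorem 2). The networks must increase in their noise, and their width needs a lower bound but no upper bound (Section 3).
- Under the bounds of Theorem 1, a DAG can be tested against exactly the laws outside that closure, and an MMD test attains the best error exponent (Theorem 3).

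Section 4 computes the limits in examples. We do not analyze gradient descent or greedy graph search. Markov equivalent DAGs have equal prices, so separating them requires restricted mechanisms, such as the additive ones of Section 4.1.

Several ingredients come from earlier work. Digit hiding and its randomization are due to Shah and Peters. Entropy has been used to regularize generators [Dieng et al., 2019] and kernel moment matching [Altun and Smola, 2006], and a log-derivative term appears in the causal score of Mooij et al. [2010]. Compactness through exchangeable arrays comes from graph limits [Diaconis and Janson, 2008; Austin, 2008]. Conditional dependence can already be estimated without smoothness by non-generative means [Azadkia and Chatterjee, 2021]. To our knowledge, the constrained closure, the price, and their consequences for generators and tests are new.

## 2 The language of hidden digits: lifts

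### 2.1 Background and notations

Number the nodes $1,\dots,d$ in topological order. A Functional Causal Model (FCM) on a graph $\mathcal G$ sets
$$X_i=f_i(X_{\mathrm{Pa}(i)},U_{(i)},E_i),$$
with measurable mechanisms $f_i$ taking values in $[0,1]$. The noises $E_i$ and the hidden confounders $U$ are independent and uniform on $[0,1]$. Distinct confounders feed distinct sets of nodes (pairs, in CGNN), and $U_{(i)}$ collects those feeding node $i$. A *graph* may have confounders, while a *DAG* has none.

Let $\mathcal M(\mathcal G)$ be the set of laws of $X$ so generated. For a DAG, these are the laws Markov to $\mathcal G$. A law with density $q$ is among them if and only if $q$ *factorizes* into conditional densities $q_i(x_i\mid x_{\mathrm{Pa}(i)})$.

We write $\Rightarrow$ for weak convergence and TV for the total variation distance, which is half the $L^1$ distance. The entropy of a law on a unit cube is $h(Q)=-\int q\log q\le0$, with $h(Q)=-\infty$ if there is no density. The histogram $Q^{(k)}$ spreads the mass of each dyadic cube of side $2^{-k}$ uniformly over that cube. We use four classical facts.

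**(F1)** $h$ is weakly upper semicontinuous.

**(F2)** If $Q$ has a density, then $Q^{(k)}\to Q$ in TV and $\mathrm{KL}(Q\|Q^{(k)})=h(Q^{(k)})-h(Q)$.

**(F3)** For random elements $A,B$ of standard Borel spaces, there is a measurable $\tau$ such that $(A,\tau(A,W))$ has the law of $(A,B)$, where $W$ is uniform and independent of $A$.

**(F4)** (Aldous–Hoover–Kallenberg; see [Kallenberg, 2005, Corollary 7.23 and Lemma 7.35].) Let $(Y(a))_{a\in\mathbb N^d}$ be a Polish-valued random array whose law is invariant under separate permutations of the $d$ indices. Suppose that the subarrays on $\prod A_i$ and $\prod B_i$ are independent whenever $A_i\cap B_i=\emptyset$ for all $i$. Then the array has the law of
$$\Big(F\big((\xi^J_{a_J})_{\emptyset\ne J\subseteq\{1,\dots,d\}}\big)\Big)_{a\in\mathbb N^d},$$
for a measurable $F$ and independent uniform variables $\xi^J_{a_J}$.

### 2.2 Weak limits of FCMs

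Let $\phi:[0,\infty)\to(-\infty,\infty]$ be convex and lower semicontinuous, with $\phi(1)<\infty$ and $\phi(t)/t\to\infty$ as $t\to\infty$. The associated *concentration penalty* is $\Phi(Q)=\int\phi(q)$, with $\Phi(Q)=\infty$ if there is no density. Examples are $-h(Q)$ and $\int q^p$ for $p>1$. Taking $\phi=0$ on an interval $[a,b]\ni1$ and $\phi=\infty$ elsewhere imposes $a\le q\le b$.

**Definition.** A *lift* of $P$ on a DAG $\mathcal G$ is a law $L$ of pairs $V_i=(X_i,W_i)\in[0,1]^2$, $i\le d$, such that $X\sim P$ and $L$ has a density that factorizes along $\mathcal G$ in the variables $V_i$. Set $\Phi_{\mathcal G}(P)=\inf_L\Phi(L)$, with $\inf\emptyset=\infty$.

The coordinate $W_i$ represents digits of node $i$ that its children can read and a weak loss cannot see. Mechanisms may also oscillate jointly in several variables, as $\sin(nx_1x_2)$ does. The theorem shows that one coordinate per node accounts for these oscillations too, at no additional cost.

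**Theorem 1 (Weak limits are lifts).** *Let $\mathcal G$ be a DAG and $\Phi$ a concentration penalty.*

*(i) If $Q_n\in\mathcal M(\mathcal G)$, $Q_n\Rightarrow P$ and $R=\liminf\Phi(Q_n)<\infty$, then $P$ has a lift $L$ with $\Phi(L)\le R$.*

*(ii) For every lift $L$ of $P$ and every $k$, there is $Q_k\in\mathcal M(\mathcal G)$ with $\Phi(Q_k)=\Phi(L)$ and $Q_k^{(k)}=P^{(k)}$. In particular, $Q_k\Rightarrow P$.*

*Consequently, $\Phi_{\mathcal G}(P)$ is attained when finite, and for every real $R$ the weak closure of $\{Q\in\mathcal M(\mathcal G):\Phi(Q)\le R\}$ is $\{P:\Phi_{\mathcal G}(P)\le R\}$.*

*Proof.* (i) Pass to a subsequence along which $\Phi(Q_n)$ is finite and tends to $R$, and write $q_n=\prod_iq_{n,i}$.

*Step 1: a limit array.* Let $T_i^r$, for $i\le d$ and $r\in\mathbb N$, be independent uniform variables. For $a\in\mathbb N^d$, put
$$Z^n_i(a)=q_{n,i}\big(T_i^{a_i}\mid(T_j^{a_j})_{j\in\mathrm{Pa}(i)}\big),\qquad Y^n(a)=\big(T_i^{a_i},Z_i^n(a)\big)_{i\le d}.$$
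Each $Z_i^n(a)$ is nonnegative with mean one, so the arrays are tight in the product topology. Along a subsequence they converge in law to an array $Y=(T_i,Z_i)_{i\le d}$.

The hypotheses of (F4) hold for $Y^n$ and pass to the limit. So do the facts that $T_i(a)$ depends only on $a_i$, and that $Z_i(a)$ depends only on the indices in $\mathrm{Pa}(i)\cup\{i\}$.

Represent $Y$ by (F4). If a coordinate of $Y(a)$ depends only on $a_B$, then the corresponding coordinate of $F$ is a.e. a function of $(\xi^J)_{J\subseteq B}$. Indeed, comparing two indices that agree exactly on $B$ shows that this coordinate is a.s. unchanged when all other $\xi^J$ are redrawn.

Assign each variable to its last node by setting $\eta_i=(\xi^J:\max J=i)$. The $\eta_i$ are independent and uniform on cubes, and we may write
$$T_i=t_i(\eta_i),\qquad Z_i=g_i(\eta_i,\eta_{\mathrm{Pa}(i)}).$$

*Step 2: each factor has mass at most one.* Fix $i$. Let $a^r$ have entry $r$ in position $i$ and entry $1$ elsewhere. Given $(T_j^1)_{j\ne i}$, the variables $Z_i^n(a^r)$, $r\ge1$, are i.i.d. with mean one. Hence, for all $b>0$ and $N\ge1$,
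$$\mathbb E\Big(\frac1N\sum_{r\le N}\min\{Z_i^n(a^r),b\}-1\Big)_+\le\frac b{\sqrt N}.$$
The integrand is a bounded continuous function of the array, so the same bound holds for $Y$.

Among the variables on which $g_i$ depends, changing $r$ redraws exactly those with $i\in J$, which are those belonging to $\eta_i$. By the law of large numbers, $\int\min\{g_i,b\}\,d\eta_i\le1$ a.e. Letting $b\to\infty$ gives
$$c_i(\eta_{\mathrm{Pa}(i)}):=\int g_i\,d\eta_i\le1\quad\text{a.e.}$$

*Step 3: no mass is lost.* Put $g=\prod_ig_i$ and $t=(t_i)_i$. The variable $Z^n=\prod_iZ_i^n(1,\dots,1)$ equals $q_n(T_1^1,\dots,T_d^1)$. Since $\mathbb E\phi(Z^n)=\Phi(Q_n)$ is bounded and $\phi$ is superlinear, the $Z^n$ are uniformly integrable. Thus, for every continuous $\psi$,
$$\int\psi(t)\,g\,d\eta=\lim_n\int\psi\,dQ_n=\int\psi\,dP.$$
Since $\phi$ is lower semicontinuous and bounded below, we also have $\int\phi(g)\,d\eta\le R$.

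By Step 2, the numbers $\int\prod_{j\le i}g_j$ are at most one and nonincreasing in $i$. The last equals one, by taking $\psi=1$. So all equal one, and $c_i=1$ a.e. on $\{\prod_{j<i}g_j>0\}$.

Redefine $g_i=1$ wherever $c_i\ne1$. This changes $g$ only on a null set: at the first index with $c_i\ne1$, the product of the preceding factors is unchanged and vanishes a.e. Each $g_i$ is now a conditional density.

*Step 4: the lift.* Each $t_i(\eta_i)$ is uniform. By (F3), there is $\tau_i$ such that $(x,\tau_i(x,w))$, under Lebesgue measure on $[0,1]^2$, has the law of $(t_i(\eta_i),\eta_i)$. The density
$$\ell(x,w)=g\big(\tau_1(x_1,w_1),\dots,\tau_d(x_d,w_d)\big)$$
factorizes along $\mathcal G$, has $X$-marginal $P$, and satisfies $\int\phi(\ell)=\int\phi(g)\le R$.

(ii) Let $\sigma_k(x,w)$ be the number whose first $k$ binary digits are those of $x$, and whose later digits alternate between those of $w$ and the remaining ones of $x$. Up to null sets, $\sigma_k:[0,1]^2\to[0,1]$ is a measure-preserving bijection. The law $Q_k$ of $(\sigma_k(V_i))_i$ therefore has the density of $L$, composed with $\sigma_k^{-1}$ at each node. This density factorizes and has the same penalty. The first $k$ digits of every $X_i$ are unchanged.

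For attainment, apply (ii) at level $k$ to the $k$-th term of a minimizing sequence of lifts, and then apply (i). The two inclusions in the closure formula follow from (i) and (ii). ∎

### 2.3 The price of a graph

Let $h(P)>-\infty$. The *price* of a DAG $\mathcal G$ is
$$C_{\mathcal G}(P)=\inf_L\mathrm{KL}(L\,\|\,P\otimes\mathrm{Leb})=h(P)-\sup_Lh(L)\in[0,\infty],$$
where $L$ ranges over lifts of $P$. Theorem 1 with $\Phi=-h$ gives
$$h(P)-C_{\mathcal G}(P)=\sup\Big\{\limsup_nh(Q_n):Q_n\in\mathcal M(\mathcal G),\ Q_n\Rightarrow P\Big\},\tag{1}$$
with $\sup\emptyset=-\infty$. In particular, the price depends on $\mathcal G$ only through $\mathcal M(\mathcal G)$. For graphs with confounders, we take (1) as its definition.

For disjoint sets of nodes, the conditional form of Wyner's [1975] common information is
$$\mathrm{Wy}(A;B\mid S)=\inf\big\{I(W;X_A,X_B\mid X_S):X_A\perp\!\!\!\perp X_B\mid(X_S,W)\big\}.$$
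Auxiliary variables take values in standard Borel spaces throughout.

**Proposition 1 (The price as an information flow).** *Let $\mathcal G$ be a DAG and $h(P)>-\infty$.*

*(a) We have*
$$C_{\mathcal G}(P)=\inf_V\sum_iI(V_i;V_{\mathrm{Pa}(i)})-\Big(\sum_ih(X_i)-h(P)\Big),$$
*where $V$ is Markov to $\mathcal G$, each $X_i$ is a function of $V_i$, and $X\sim P$. The infimum is attained when finite.*

*(b) If $S$ d-separates $A$ from $B$ in $\mathcal G$, then*
$$C_{\mathcal G}(P)\ge\mathrm{Wy}(A;B\mid S)\ge\mathrm{TV}\big(P_{A\cup B\cup S},\,P_{A\mid S}P_{B\mid S}P_S\big).$$

*(c) If $\mathcal M(\mathcal G)$ is defined by the single statement $X_A\perp\!\!\!\perp X_B\mid X_S$, with $S\ne\emptyset$, then $C_{\mathcal G}(P)=\mathrm{Wy}(A;B\mid S)$.*

*(d) $C_{\mathcal G}(P)=0$ if and only if $P\in\mathcal M(\mathcal G)$.*

*Proof.* (a) For a lift of finite entropy,
$$\sum_iI(V_i;V_{\mathrm{Pa}(i)})=\sum_ih(V_i)-h(L)\le\sum_ih(X_i)-h(L),$$
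because $h(W_i\mid X_i)\le0$.

Conversely, take $V$ with a finite sum. Let $g_i$ be the density of the law of $V_i$ given its parents, relative to the law of $V_i$. Let $p_i$ be the density of $X_i$, and obtain $\tau_i$ from (F3) for the pair $(X_i,V_i)$. With $v_j=\tau_j(x_j,w_j)$, the density $\prod_ip_i(x_i)\,g_i(v_i\mid v_{\mathrm{Pa}(i)})$ defines a lift of entropy $\sum_ih(X_i)-\sum_iI(V_i;V_{\mathrm{Pa}(i)})$. Attainment follows from Theorem 1.

(b) Under any lift, $X_A\perp\!\!\!\perp X_B\mid(X_S,W_S)$. Moreover,
$$\mathrm{KL}(L\|P\otimes\mathrm{Leb})\ge I(W;X)\ge I(W_S;X_A,X_B\mid X_S),$$
which proves the first inequality.

For the second, take any admissible $W$ and work conditionally on $X_S$. Then
$$P_{A\cup B}-P_A\otimes P_B=\mathbb E_W\big[(P_{A\mid W}-P_A)\otimes(P_{B\mid W}-P_B)\big].$$
By Pinsker's inequality and $uv\le(u^2+v^2)/2$, the $L^1$ norm of this difference is at most $I(W;X_A)+I(W;X_B)\le2I(W;X_A,X_B)$. Average over $X_S$.

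(c) By (1), we may suppose that $\mathcal G$ lists $S$, $A$, $B$ and the other nodes in this order, with all edges except those between $A$ and $B$. Take an admissible $W$ of finite cost, and obtain $\tau$ from (F3) for $(X_S,W)$.

Draw $X_S$ and an independent uniform $W'$, and set $W=\tau(X_S,W')$. Draw $X_A$ and $X_B$ independently from their laws given $(X_S,W)$. Draw the other variables from $P$ given $X_{A\cup B\cup S}$. Attach $W'$ to one node of $S$, and attach fresh uniform variables to all other nodes. The resulting law is Markov to $\mathcal G$, and its divergence from $P\otimes\mathrm{Leb}$ is
$$I(W';X)=I(W;X_A,X_B\mid X_S)<\infty.$$
It therefore has a density and is a lift. Together with (b), this proves equality.

(d) If $P\in\mathcal M(\mathcal G)$, then $P\otimes\mathrm{Leb}$ is a lift. The converse follows from (b). ∎

## 3 Maximum-entropy CGNNs

From now on, a CGNN $f$ on $\mathcal G$ is an FCM whose mechanisms are one-hidden-layer ReLU networks that map the unit cube into $[0,1]$ and are strictly increasing in $e_i$. The weights are otherwise unconstrained. Write $Q_f$ for the generated law. On a DAG, a change of variables gives
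$$h(Q_f)=\sum_i\mathbb E\log\partial_ef_i(X_{\mathrm{Pa}(i)},E_i).\tag{2}$$
The entropy is thus an average over generated points, and requires neither inversion nor density estimation.

### 3.1 Approximating measurable FCMs in entropy

Goudet et al. approximate continuous FCMs in MMD. We need to approximate arbitrary measurable FCMs while preserving their entropy.

**Proposition 2.** *Let $\mathcal G$ be any graph and let $Q\in\mathcal M(\mathcal G)$ have finite entropy. There are CGNNs $f^n$ on $\mathcal G$ with $Q_{f^n}\Rightarrow Q$ and $h(Q_{f^n})\to h(Q)$.*

*Proof.* By (F1), it suffices to approach $Q$ weakly while losing arbitrarily little entropy.

*Step 1: finitely many states.* We first record a continuity bound. Suppose that finite-valued pairs $(A,B)$ and $(A',B')$ differ with probability at most $\delta\le1/2$, and that $A,A'$ take at most $M$ values. Then
$$|H(A\mid B)-H(A'\mid B')|\le\delta\log M+H_2(\delta),\tag{3}$$
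where $H_2$ is the binary entropy. Indeed, conditioning also on whether the pairs differ lowers each entropy by between $0$ and $H_2(\delta)$, and the contributions of the event of agreement coincide. The bound does not involve the alphabet of $B$.

Let $X\sim Q$ be generated by an FCM, and let $[x]_k$ be the dyadic interval of level $k$ containing $x$. Fix $\varepsilon<1/(2d)$ and a large $k_d$, and put $\delta_{d+1}=\varepsilon$. For $i=d,\dots,1$, first choose $0<\delta_i\le\delta_{i+1}$ such that
$$d\delta_ik_i\log2+H_2(d\delta_i)\le\varepsilon.$$
Then choose $k_{i-1}\ge k_i$ and a function $\gamma_i$ such that
$$[X_i]_{k_i}=\gamma_i\big([X_{\mathrm{Pa}(i)}]_{k_{i-1}},[U_{(i)}]_{k_{i-1}},[E_i]_{k_{i-1}}\big)$$
with probability at least $1-\delta_i$. Martingale convergence provides such a choice.

Define $\tilde X$ recursively. Let $D_i$ be the interval obtained by using $\tilde X_{\mathrm{Pa}(i)}$ in place of $X_{\mathrm{Pa}(i)}$ in $\gamma_i$, and draw $\tilde X_i$ uniformly in $D_i$ with fresh noise. The law of $\tilde X$ belongs to $\mathcal M(\mathcal G)$.

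With probability at least $1-d\delta_i$, we have $D_j=[X_j]_{k_j}$ for all $j\le i$. The chain rule, (3) and Jensen's inequality give
$$h(\tilde X)=H(D)-\sum_ik_i\log2\ \ge\ H\big(([X_i]_{k_i})_i\big)-\sum_ik_i\log2-d\varepsilon\ \ge\ h(Q)-d\varepsilon.$$
Also, $\|\tilde X-X\|_\infty\le2^{-k_d}$ with probability at least $1-d\varepsilon$.

*Step 2: smooth mechanisms.* If all conditional densities of a model converge a.e. and boundedly, then so do the density of $(X,U)$ and its $X$-marginal. The law of $X$ and its entropy then converge.

Given $z=(x_{\mathrm{Pa}(i)},u_{(i)})$, the density of $\tilde X_i$ is a finite sum $\sum_b\chi_b(z)\rho_b(x_i)$. The $\chi_b$ are indicators of boxes forming a partition, and the $\rho_b$ are step densities. Approximate these, a.e. and boundedly, by smooth partitions of unity and smooth positive densities.

We may therefore assume that the conditional densities are smooth and positive on the closed cube. Their quantile functions $f_i(z,e)$ are $C^1$ mechanisms with $\partial_ef_i\ge c>0$.

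*Step 3: networks.* Polynomials are dense in $C^1$ of a cube, and each is a finite sum of univariate polynomials of linear forms. Piecewise linear interpolation of these univariate polynomials gives one-hidden-layer ReLU networks $f_i^n$ such that $f_i^n-f_i\to0$ in both supremum and Lipschitz norm. A vanishing affine contraction keeps their values in $[0,1]$.

For large $n$, their slopes in $e$ are at least $c/2$, so they are CGNNs. Their conditional densities are the reciprocal slopes at the inverse points. These are bounded by $2/c$ and converge a.e., so the observation in Step 2 applies. ∎

### 3.2 Scoring with an entropy term

Let $\kappa$ be a continuous characteristic kernel on the cube with $\kappa(x,x)\le1$, such as a Gaussian kernel. Its MMD metrizes weak convergence, under which the space of laws is compact. Let $\hat P_n$ be the empirical law of $n$ independent observations from $P$. McDiarmid's inequality and $\mathbb E\,\mathrm{MMD}^2(\hat P_n,P)\le1/n$ give
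$$\Pr\big(\mathrm{MMD}(\hat P_n,P)>(1+t)/\sqrt n\big)\le e^{-t^2/2}.\tag{4}$$

Choose $\beta_n\to\infty$ with $\beta_n\log n/n\to0$, for instance $\beta_n=\sqrt n$. Define
$$\mathcal S_n(\mathcal G)=\sup_f\big\{h(Q_f)-\beta_n\,\mathrm{MMD}^2(\hat P_n,Q_f)\big\},\tag{5}$$
where $f$ ranges over CGNNs on $\mathcal G$ with at most $m_n$ hidden units per mechanism.

We need a classical property of entropy [Borwein and Lewis, 1991], whose proof is short.

**Lemma 1.** *If $Q_n\Rightarrow P$ and $h(Q_n)\to h(P)>-\infty$, then $Q_n\to P$ in TV.*

*Proof.* Since $P$ has a density, $Q_n^{(k)}\to P^{(k)}$ in TV for fixed $k$. By (F2), $\mathrm{KL}(Q_n\|Q_n^{(k)})\to h(P^{(k)})-h(P)$. By (F1) and (F2), this limit tends to zero as $k\to\infty$, as does $\mathrm{TV}(P^{(k)},P)$. Apply Pinsker's inequality and the triangle inequality. ∎

**Theorem 2 (Limit of the score).** *There are finite widths $m_n^0$, depending only on $n$, $d$ and $\kappa$, with the following property. Let $m_n^0\le m_n\le\infty$. For every $P$ of finite entropy and every graph $\mathcal G$, almost surely,*
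$$\mathcal S_n(\mathcal G)\longrightarrow h(P)-C_{\mathcal G}(P).$$
*If $C_{\mathcal G}(P)=0$ and the networks $f_n$ attain (5) up to $o(1)$, then almost surely $Q_{f_n}\to P$ in TV.*

*Proof.* Let $H^*$ be the right side of (1), with the $Q_n$ restricted to laws of CGNNs on $\mathcal G$. Proposition 2 and a diagonal argument give $H^*=h(P)-C_{\mathcal G}(P)$. The rest of the proof shows that $\mathcal S_n\to H^*$, and applies to any nonempty class of CGNNs.

*Widths.* The pairs $(Q_f,h(Q_f))$ with $h(Q_f)\ge-n$ form a totally bounded set, for the MMD in the first coordinate and the usual distance in the second. Choose a finite $1/n$-net inside this set. Let $m_n^0$ be the largest width used in these nets, over the finitely many graphs.

*Lower bound.* By (4) and Borel–Cantelli, $\beta_n\mathrm{MMD}^2(\hat P_n,P)\to0$ almost surely. Work on this event. If $H^*>-\infty$, fix a real $c<H^*$. There are networks of entropy above $c$ arbitrarily close to $P$. For $n\ge-c$, the net thus contains a network of entropy at least $c-1/n$ within MMD $2/n$ of $P$. Hence
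$$\mathcal S_n(\mathcal G)\ge c-\frac1n-\beta_n\Big(\frac2n+\mathrm{MMD}(\hat P_n,P)\Big)^2\longrightarrow c.$$

*Upper bound.* Let $f_n$ attain (5) up to $o(1)$, and consider any subsequence along which the scores are bounded below. Since $h\le0$ and $\beta_n\to\infty$, we have $\mathrm{MMD}(\hat P_n,Q_{f_n})\to0$. So $Q_{f_n}\Rightarrow P$, and along this subsequence
$$\limsup\mathcal S_n(\mathcal G)\le\limsup h(Q_{f_n})\le H^*.$$

If $H^*=h(P)$, the two bounds give $Q_{f_n}\Rightarrow P$ and $h(Q_{f_n})\to h(P)$. Lemma 1 concludes. ∎

Without the entropy term, (1) and Proposition 2 show that every graph of finite price reaches arbitrarily small MMD from $P$ as the width grows.

### 3.3 Selecting causal graphs and simulating interventions

**Corollary 1.** *Let $P$ have finite entropy and be generated by an FCM on a DAG $\mathcal G^*$. In the setting of Theorem 2, the following hold almost surely.*

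*(a) Suppose $P$ is faithful to $\mathcal G^*$. For all large $n$, every maximizer of $\mathcal S_n$ among DAGs with the true skeleton is Markov equivalent to $\mathcal G^*$. The same holds for the maximizers of $\mathcal S_n(\mathcal G)-\lambda|\mathcal G|$ among all DAGs, where $|\mathcal G|$ counts edges and $\lambda>0$ is fixed and small enough, depending on $P$.*

*(b) Suppose the density of $P$ is positive a.e. Let $f_n$ attain $\mathcal S_n(\mathcal G^*)$ up to $o(1)$. For every set $A$ of nodes,*
$$\int_{[0,1]^A}\mathrm{TV}\big(Q_{f_n}^{\,\mathrm{do}(X_A=v)},P^{\,\mathrm{do}(X_A=v)}\big)\,dv\longrightarrow0.$$

*Proof.* (a) By Theorem 2 and Proposition 1(d), the DAGs with limit $h(P)$ are those to which $P$ is Markov. By faithfulness, every d-separation of such a DAG holds in $\mathcal G^*$, so its skeleton contains the true one. If the skeletons agree, the common separating sets force the same v-structures, and the DAGs are Markov equivalent. For the penalized version, take $\lambda d^2$ below every positive price.

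(b) Theorem 2 gives $Q_{f_n}\to P$ in TV. Every subsequence has a further subsequence along which all marginal densities converge a.e. The conditional densities of $X_i$ given $X_{<i}$ then converge a.e. on $\{p(x_{<i})>0\}$, which has full measure. So does their product over $i\notin A$. This product is the density of $X$ when $X_A$ is set uniformly at random, and Scheffé's lemma gives the claim. ∎

Part (b) can fail for MMD alone, even on the true graph $X_1\to X_2$. Place the mass of each level-$k$ interval of $X_1$ on its leftmost fraction $2^{-k}$. Let $X_2$ follow the conditional law of $P^{(k)}$ there, and a fixed arbitrary step kernel elsewhere. These laws converge weakly to $P$, while their interventional laws converge in the sense of (b) to the arbitrary kernel. Steps 2 and 3 of Proposition 2 turn them into CGNNs with the same limits.

### 3.4 Allowing hidden confounders

With confounders, the right side of (2), with $U_{(i)}$ as an additional argument, equals $h(X\mid U)$. The entropy in (5) is this quantity plus
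$$I(X;U)=\sup_r\mathbb E\log r(U\mid X),$$
where $r$ ranges over conditional densities [Barber and Agakov, 2003]. The score is then a joint maximization over $f$ and $r$.

**Proposition 3.** *Let $\mathcal G$ be any graph and $h(P)>-\infty$.*

*(a) If $P\in\mathcal M(\mathcal G)$, then $C_{\mathcal G}(P)=0$. If $C_{\mathcal G}(P)=0$, then $P$ lies in the TV closure of $\mathcal M(\mathcal G)$.*

*(b) Proposition 1(b) holds for every d-separation among observed nodes.*

*(c) In the setting of Theorem 2, consider any family of graphs containing one that generates $P$. Almost surely, for all large $n$, every maximizer of $\mathcal S_n$ in this family has $P$ in the TV closure of its model. All its d-separations among observed nodes hold in $P$.*

*Proof.* The first claim of (a) follows from (1) and (F1). For the second, a diagonal sequence attains the supremum in (1), and Lemma 1 applies.

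For (b), let $\mathcal H$ be the DAG that lists $S$, $A$, $B$ and the other nodes in this order, with all edges except those between $A$ and $B$. Then $\mathcal M(\mathcal G)\subseteq\mathcal M(\mathcal H)$, so $C_{\mathcal G}\ge C_{\mathcal H}$. Apply Proposition 1(b) to $\mathcal H$.

By Theorem 2, the maximizers in (c) eventually have price zero. Parts (a) and (b) conclude. ∎

### 3.5 Testing a causal graph

Lifts also determine what any statistical procedure can detect. Fix a DAG $\mathcal G$, a concentration penalty $\Phi$, a real $R\ge\phi(1)$ and a level $\alpha\in(0,1)$. The null hypothesis is
$$\mathcal P_0=\{Q\in\mathcal M(\mathcal G):\Phi(Q)\le R\}.$$

**Theorem 3 (Exact boundary of testability).**

*(i) If $\Phi_{\mathcal G}(P)\le R$, every test of level $\alpha$ on $\mathcal P_0$ has power at most $\alpha$ at $P$, at every sample size.*

*(ii) The test that rejects when*
$$\inf_{Q\in\mathcal P_0}\mathrm{MMD}(\hat P_n,Q)>\frac{1+\sqrt{2\log(1/\alpha)}}{\sqrt n}$$
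*has level $\alpha$ for every $n$. If $\Phi_{\mathcal G}(P)>R$, then*
$$-\frac1n\log\Pr\nolimits_P(\text{accept})\longrightarrow e(P):=\min\{\mathrm{KL}(Q\|P):\Phi_{\mathcal G}(Q)\le R\}\in(0,\infty].$$
*No sequence of level-$\alpha$ tests has a larger exponent at $P$.*

*Proof.* (i) Fix $n$ and $k$. By Theorem 1, there is $Q\in\mathcal P_0$ with $Q^{(k)}=P^{(k)}$.

For $N>k$, define a random map $\pi$ independently in each coordinate. Permute the level-$N$ intervals uniformly within each level-$k$ interval, and rotate each of them cyclically by an independent uniform amount. Each coordinate map is a measure-preserving bijection, so the image law $\pi Q$ belongs to $\mathcal P_0$. The rejection probability under the mixture $\mathbb E_\pi(\pi Q)^{\otimes n}$ is therefore at most $\alpha$.

Draw $n$ points from $Q$. Say that two collide if they share a level-$N$ interval in some coordinate. Since $Q$ has a density, the probability of a collision tends to zero as $N\to\infty$.

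Given points without collisions, their images under $\pi$ are distributed as independent uniform points of their level-$k$ cubes, conditioned not to collide. This conditioning removes probability at most $dn^22^{k-N}$. Thus the mixture converges in TV to $(P^{(k)})^{\otimes n}$. As $P$ has a density, letting $k\to\infty$ proves (i).

(ii) The level follows from (4). By Theorem 1, the closure of $\mathcal P_0$ is the compact set $\mathcal K=\{\Phi_{\mathcal G}\le R\}$. Fix $\varepsilon>0$. For large $n$, acceptance implies that $\hat P_n$ lies in the closed MMD neighborhood $\mathcal K_\varepsilon$. Sanov's upper bound [Dembo and Zeitouni, 1998] gives
$$\liminf_n-\frac1n\log\Pr\nolimits_P(\text{accept})\ge\inf_{Q\in\mathcal K_\varepsilon}\mathrm{KL}(Q\|P).$$
By compactness and lower semicontinuity of KL, the right side tends to $e(P)$ as $\varepsilon\to0$. This minimum is positive because $P\notin\mathcal K$.

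Conversely, by (i), a test of level $\alpha$ on $\mathcal P_0$ has level $\alpha$ at every $Q\in\mathcal K$. Stein's lemma bounds its exponent at $P$ by $\mathrm{KL}(Q\|P)$. Minimize over $Q$. ∎

The use of Sanov's theorem for MMD tests follows Zhu et al. [2019].

For the null with entropy at least $h_0$, an alternative of finite entropy is detectable exactly when
$$C_{\mathcal G}(P)>h(P)-h_0.$$
The price is thus the slack that an entropy bound may have before the violation becomes invisible to every valid test. If the entropy of the data is finite and known, every violation of a DAG is detectable.

## 4 Worked cases

### 4.1 Cause-effect relations

The score (5) has the same limit on Markov equivalent DAGs. It can separate them when the form of the mechanisms is restricted, still with no upper bound on width.

Let $\mathcal A(\mathcal G)$ be the set of laws on the cube generated by $X_i=g_i(X_{\mathrm{Pa}(i)})+N_i$, with measurable $g_i$ and independent $N_i$. Restrict (5) to networks of the form $f_i(z,e)=g_i(z)+s_i(e)$, with the widths $m_n^0$ chosen for this class.

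**Proposition 4.** *Let $\mathcal G$ be a DAG and $h(P)>-\infty$. The restricted score converges almost surely. Its limit is $h(P)$ if $P\in\mathcal A(\mathcal G)$, and is smaller otherwise. For the two-node graph $X_1\to X_2$, the limit is*
$$h(X_1)+\sup\{h(N):X_2=T+N,\ N\perp\!\!\!\perp(T,X_1)\}.\tag{6}$$

*Proof.* The proof of Theorem 2 gives convergence to the corresponding $H^*\le h(P)$.

Suppose $H^*=h(P)$. By Lemma 1, additive networks converge to $P$ in TV. As in Corollary 1(b), along a subsequence their conditional laws of $X_i$ given $X_{<i}$ converge in TV, $P$-a.e. The conditional means converge and depend only on the parents. The centered conditional laws converge weakly and do not depend on $x_{<i}$. Hence $P\in\mathcal A(\mathcal G)$.

Conversely, take any law in $\mathcal A(\mathcal G)$ of finite entropy, which equals $\sum_ih(N_i)$. After a shift, the support of $N_i$ spans $[0,b_i]$, and we may assume $0\le g_i\le1-b_i$. By Lusin's theorem, we may replace the $g_i$ by continuous functions obeying the same bounds, changing $X$ with arbitrarily small probability. Approximate these uniformly by ReLU networks within those bounds.

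Replace the law of each $N_i$ by a fine histogram on $[0,b_i]$, mixed with a little of the uniform law. Its entropy does not decrease, and its quantile function is strictly increasing and piecewise linear. The resulting additive CGNNs approach the given law weakly without losing entropy. In particular, $H^*=h(P)$ when $P\in\mathcal A(\mathcal G)$.

For the upper bound in (6), take additive networks converging weakly to $P$, normalized by $s_2(0)=0$. The triples $(X_1,g_2(X_1),s_2(E_2))$ lie in $[0,1]^3$. Any subsequential limit $(X_1,T,N)$ is admissible in (6), and (F1) applies to the two entropies.

For the lower bound, take admissible $T,N$ with $h(N)>-\infty$, and write $T=\tau(X_1,W)$ by (F3). The law of $(\sigma_k(X_1,W),T+N)$ is additive, has entropy $h(X_1)+h(N)$, and converges weakly to $P$. Approximate it by networks as above. ∎

The restricted score therefore recovers the true orientation of a skeleton whenever that orientation is the only one admitting an additive noise model. In the toy pair of Goudet et al., $X$ is uniform on $[-2,2]$ and $Y=X+\mathrm{Uniform}[0,1/2]$; rescale it to the cube. Near the ends of the range of $Y$, the conditional laws of $X$ have arbitrarily short supports. In the anticausal direction, $N$ in (6) must then be constant. The restricted score tends to $-\infty$ in that direction and to $h(P)$ in the causal one.

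### 4.2 V-structures

A Gaussian pair with correlation $\rho$ has common information
$$\tfrac12\log\frac{1+|\rho|}{1-|\rho|}=\operatorname{artanh}|\rho|$$
[Xu et al., 2016]. For a nondegenerate Gaussian vector, the same formula gives $\mathrm{Wy}(i;j\mid S)$ with $\rho$ the partial correlation. For the lower bound, condition on $X_S$. For the upper bound, use an auxiliary variable built from the residuals. Mapping each coordinate to $[0,1]$ by its distribution function leaves this quantity unchanged.

Now delete an edge $i\to j$ from a complete DAG in which $j$ has other parents. By Proposition 1(c), the loss in score converges to $\operatorname{artanh}|\rho|$, where $\rho$ is the partial correlation given those parents. This loss is the edge confidence of Goudet et al., computed with (5). Its limit is the absolute value of Fisher's $z$-transform.

For the v-structure $B=A+C+E$, with independent standard normal $A,C,E$, the partial correlation of $A$ and $C$ given $B$ is $-1/2$. After mapping to the cube, the advantage of the true graph over either chain or the fork is as follows.

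| Criterion | Limiting advantage |
|---|---|
| MMD, unlimited width | $0$ |
| Population log-likelihood | $\frac12\log\frac43\approx0.144$ |
| Score (5), unlimited width | $\frac12\log3\approx0.549$ |

Density bounds also give explicit thresholds. Let $s=-1$ on $[0,1/2)$ and $s=1$ on $[1/2,1]$, and consider
$$p(x)=1+\rho\,s(x_1)s(x_3),\qquad0\le\rho\le1.$$
Against the null "$X_1\perp\!\!\!\perp X_3\mid X_2$, with density at most $M$", where $M\ge1$, this alternative is detectable **if and only if $1+3\rho>M$**.

To construct a lift, split the range of $W_2$ in proportions $(1-\rho):2\rho:2\rho$. On these three parts, let the density be $1+3\rho$ times, respectively, the constant $1$ and the indicators of the quadrants $(+,+)$ and $(-,-)$ of $(x_1,x_3)$. This is a lift bounded by $1+3\rho$.

Conversely, take a lift bounded by $M$. For a.e. $v_2$, its averages over the four quadrants have the form $Ma_\pm b_\pm$, with $a,b\in[0,1]^2$. Checking vertices gives
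$$a_+b_++a_-b_--\tfrac12(a_+b_-+a_-b_+)\le1.$$
Integrating over $v_2$ yields $2(1+\rho)-(1-\rho)\le M$. Theorem 3 gives the threshold.

### 4.3 Multivariate structures

The price of a graph can greatly exceed the common information of each independence that it implies. Let $X_1,\dots,X_d$ be uniform, with all binary digits independent except that $X_1$ and $X_d$ share their first digit. Conditioning on that digit makes all the variables independent, so every $\mathrm{Wy}(A;B\mid S)$ is at most $\log2$.

On the chain $1\to\cdots\to d$, data processing gives $I(V_i;V_{i+1})\ge I(X_1;X_d)=\log2$ for every edge. Attaching the shared digit to each node attains these bounds. By Proposition 1(a),
$$C_{\mathcal G}(P)=(d-2)\log2.$$
The generator pays one bit at every node through which the hidden digit must pass.

## 5 Conclusion

A generator on a wrong DAG can approach a law of finite entropy only by giving up entropy. The least it must give up is a graph version of Wyner's common information. Charging for this loss makes the optimized CGNN score consistent for the Markov equivalence class, given the skeleton and faithfulness, with no smoothness assumption and no upper bound on width. The same quantity marks the exact limit of testability under an entropy bound.

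Three questions remain open: i) an exact formula for the price with hidden confounders; ii) explicit widths $m_n^0$, which we obtain by compactness; and iii) guarantees for gradient training and greedy search with the new score.
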